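# The Exact Output Cost of the Deferral Principle in Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning to defer* (L2D), an example on which the model and the expert are both right, or both wrong, says nothing about which of them to trust. Starting from the deferral principle of Wei, Cao and Feng (2024), we call a surrogate loss *neutral* if such examples have no influence on its deferral decision, and we determine what neutrality costs. With $K$ classes and $J$ experts, the smallest number of outputs of a consistent, neutral, convex surrogate is exactly
$$K-1+KJ+\binom J2,$$
whereas $K-1+J$ outputs suffice for consistency alone. For one expert the answer is $2K-1$, the number of free parameters in the whole joint law of the label and the expert's correctness. Without convexity the answer is exactly $1+KJ+\binom J2$. This already excludes the dependent cross-entropy loss, which was designed to follow the principle. For a class of convex losses that includes the softmax, logistic and squared constructions, the first number is also a sharp threshold for linear excess risk bounds under a dependent margin condition.

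## 1. Introduction

A classifier that assists with diagnosis or content moderation can pass some of its cases to a human expert. *Learning to defer* (Madras et al., 2018; Mozannar & Sontag, 2020) trains the classifier and the deferral rule together. The 0-1-deferral loss is hard to optimize, so training uses a consistent surrogate. The standard surrogates assign one score to each class and one to each expert (Mozannar & Sontag, 2020; Verma & Nalisnick, 2022; Verma et al., 2023; Cao et al., 2023; Montreuil et al., 2026).

Wei et al. (2024) observed that the optimal deferral decision depends only on the cases in which exactly one of the model and the expert is right. They called this *dependent Bayes optimality*. From it they derived a *deferral principle*, whose distinctive rule is that an example on which both are right should leave the deferral decision alone. They then proposed the *dependent cross-entropy* (DCE) loss on the usual $K+1$ scores, proved it consistent, and argued informally that it follows the principle.

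Consistency concerns only the decision at the optimum. The principle asks for more, since it restricts which examples may act on that decision. This raises a question: how many outputs does a consistent loss need in order to follow the deferral principle?

We answer this question exactly. One way to follow the principle is to give each comparison involving an expert its own output. One would expect to do better by sharing outputs, since all these comparisons are determined by $K+J$ accuracies. We prove that not a single output can be saved, whatever the loss and the decoding rule.

Our contributions are as follows:

- We formalize the principle as *neutrality*. We show that the DCE loss lets uninformative examples dilute informative ones, and that for regular convex losses neutrality is exactly what prevents this. (Section 3)
- We determine the minimum number of outputs of a consistent neutral surrogate for all $K$ and $J$, with and without convexity. (Section 4)
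- We show that the convex minimum is the exact point at which regular losses can have a linear excess risk bound under a dependent margin condition. (Section 5)

## 2. Preliminaries

In this section, we fix the notation and review the closest earlier results.

### 2.1. Problem Setting

There are $K\ge2$ classes and $J\ge1$ experts. An *outcome* $z=(y,m)\in\mathcal Z=[K]\times[K]^J$ consists of a label and the experts' predictions. The *actions* are $\mathcal A=[K]\cup\{\perp_1,\dots,\perp_J\}$. Whether an action is right is recorded by
$$r_k(z)=\mathbb I_{y=k},\qquad r_{\perp_j}(z)=\mathbb I_{m_j=y},$$
and the 0-1-deferral loss of action $a$ is $1-r_a(z)$.

A *law* $P$ is a distribution on $\mathcal Z$, thought of as the conditional distribution at one input. Let $\pi_a=\mathbb E_P\,r_a$ be the accuracy of $a$, and let $S(P)=\arg\max_a\pi_a$ be the set of optimal actions. Write
$$P_{a>b}=P(r_a=1,\ r_b=0),\qquad D_{ab}=P_{a>b}+P_{b>a}.$$
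Dependent Bayes optimality rests on the identity
$$\pi_a-\pi_b=P_{a>b}-P_{b>a},\tag{1}$$
which also underlies the paired test of McNemar (1947).

### 2.2. Consistent Surrogate Losses for L2D

A *surrogate with $d$ outputs* is a loss $L:\mathbb R^d\times\mathcal Z\to[0,\infty)$ together with a link $\varphi:\mathbb R^d\to\mathcal A$. It is *convex* if every $L(\cdot,z)$ is convex. Put $C_P(s)=\mathbb E_PL(s,z)$ and $C_P^*=\inf_sC_P(s)$. The surrogate is *consistent* if, for every law $P$,
$$\inf\{C_P(s):\varphi(s)\notin S(P)\}>C_P^*.$$

Ramaswamy & Agarwal (2016) introduced the study of the least $d$ for which a consistent convex surrogate exists, and showed that it is $K-1$ for ordinary classification. Finocchiaro et al. (2021) extended their technique. For L2D, the softmax loss of Verma et al. (2023) is consistent, convex and invariant under a common shift of its $K+J$ scores. Hence no lower bound that uses only consistency and convexity can exceed $K+J-1$.

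A second line of work bounds the target excess risk by the surrogate excess risk. Frongillo & Waggoner (2021) proved that, over all distributions, locally smooth and strongly convex surrogates cannot beat a square-root bound, while polyhedral surrogates have linear bounds. Cao et al. (2025) and Mohri & Zhong (2026) obtained linear bounds for smooth losses by giving up strict convexity. Mao et al. (2025) improved the bounds for L2D under low-noise assumptions. These results do not give a threshold in the number of outputs.

## 3. A Formal Version of the Deferral Principle

In this section, we first examine the original principle and the DCE loss. We then define neutrality and give it an operational meaning.

### 3.1. Limitations of the Existing Principle and Loss

Under the rules of Wei et al. (2024), an example favors the model if the expert is wrong, favors deferral if only the expert is right, and favors neither if both are right. The first rule needs an amendment. Suppose that both are right with probability $0.6$, only the expert with probability $0.1$, and neither with probability $0.3$. Deferral is optimal, yet the rules favor the model by three to one. Identity (1) treats "both wrong" exactly like "both right", and we do the same.

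**Definition 3.1.** A law $P$ is *concordant* if $|S(P)|\ge2$ and, on every outcome in its support, the members of $S(P)$ are all right or all wrong. An outcome $z$ is *decisive for* $a\in S(P)$ if $a$ is the only member of $S(P)$ that is right on $z$.

The optimal accuracy is positive and two classes are never right together. So for a concordant law, $S(P)$ contains at most one class, and choosing within $S(P)$ is always a deferral decision.

Consider $n$ examples with empirical law $P$, together with one outcome $z$ that is decisive for $a$. The penalty for not choosing $a$ is
$$\Gamma_n(P,z)=\inf_{\varphi(s)\ne a}\big[nC_P(s)+L(s,z)\big]-\inf_s\big[nC_P(s)+L(s,z)\big].$$
For the 0-1-deferral loss this penalty equals $1$ for all large $n$. If instead $\Gamma_n\to0$, the concordant examples *dilute* the evidence.

**Proposition 3.2.** *Let $K=2$ and $J=1$. Let $P$ give probabilities $6/11$ and $5/11$ to $(y,m)=(1,1)$ and $(2,1)$, and let $z=(2,2)$. Then the DCE loss has $\Gamma_n(P,z)=O(1/n)$.*

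The proof is in Appendix A. Here $P$ is concordant because the expert always predicts the most probable class, and $z$ is decisive for deferral.

### 3.2. Neutral Surrogates

For a set $T$ of outcomes, let
$$V(T)=\{v\in\mathbb R^d:\ L(s+tv,z)=L(s,z)\ \text{ for all } s\in\mathbb R^d,\ t\in\mathbb R,\ z\in T\}.$$
This is the subspace of directions in which the outcomes of $T$ never produce a gradient. We write $V_P=V(\operatorname{supp}P)$.

**Definition 3.3 (Neutrality).** A surrogate is *neutral at* a concordant law $P$ if, for every $a\in S(P)$ and every outcome $z$ decisive for $a$, there is $\delta>0$ such that
$$C_P(s)\le C_P^*+\delta\quad\text{and}\quad L(s,z)\le\inf_{v\in V_P}L(s+v,z)+\delta\qquad\Longrightarrow\qquad\varphi(s)=a.$$
It is *neutral* if it is neutral at every concordant law.

In words, we first fit the concordant examples. We then fit one decisive example, moving only in directions to which the concordant examples are indifferent. The result must be the action that the decisive example favors. The definition does not prescribe these directions, their number, or the link.

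### 3.3. Neutrality and Dilution

Call a set $T\subseteq\mathcal Z$ *balanced* if every label occurs in it and no action dominates another on it. The latter means that whenever some outcome of $T$ has $r_a>r_b$, some outcome of $T$ has $r_b>r_a$.

**Definition 3.4.** A convex surrogate is *regular* if:

1. whenever $L(\cdot,z)$ is affine on a nondegenerate segment, it is affine on the whole line through that segment;
2. $C_P$ attains its minimum whenever $P$ has balanced support.

It has *quadratic growth* if, in addition, for each such $P$ there is $c>0$ with $C_P(s)-C_P^*\ge c\operatorname{dist}(s,\arg\min C_P)^2$ whenever this distance is small enough.

Condition 1 is the faithful convexity of Rockafellar (1971), and every real-analytic convex loss satisfies it. Condition 2 still allows scores to diverge on separable data. A balanced support puts all accuracies in $(0,1)$. Thus the softmax loss, the logistic and squared one-versus-all losses, and the decoupled loss of Montreuil et al. (2026) are all regular with quadratic growth.

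**Proposition 3.5.** *Let $P$ be a concordant law.*

*(a) If a surrogate is neutral at $P$, then $\liminf_n\Gamma_n(P,z)>0$ for every decisive $z$.*

*(b) If a regular surrogate is not neutral at $P$, and $P$ has balanced support, then $\Gamma_n(P,z)\to0$ for some decisive $z$. Under quadratic growth, $\Gamma_n(P,z)=O(1/n)$.*

The proof is in Appendix A.

## 4. The Number of Outputs of a Neutral Surrogate

In this section, we describe a neutral surrogate and then prove that its size is optimal. Let $\Pi$ be the set of unordered pairs of actions that contain at least one expert, and put
$$d^*=K-1+|\Pi|=K-1+KJ+\binom J2.$$

### 4.1. Formulation of a Neutral Loss

We use class scores $w_1,\dots,w_K$ with $w_K=0$, and one score $u_{ab}=-u_{ba}$ for each pair in $\Pi$. Define
$$L_{\rm pair}(s,z)=-\log\frac{e^{w_y}}{\sum_ke^{w_k}}+\sum_{(a,b):\,\{a,b\}\in\Pi}\mathbb I_{r_a(z)>r_b(z)}\log\big(1+e^{-u_{ab}}\big).$$
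For two classes, set $u_{kl}=w_k-w_l$. Say that $a$ *beats* $b$ if $u_{ab}>0$, with ties broken by a fixed order. The link returns an action with the most wins.

This construction is classical in spirit. It combines a softmax with cost-weighted pairwise comparisons (Beygelzimer et al., 2005; Lin, 2014) and the voting rule of Friedman (1996).

**Proposition 4.1.** *The surrogate $L_{\rm pair}$ has $d^*$ outputs. It is consistent, neutral, and regular with quadratic growth. A nonconvex variant with $1+|\Pi|$ outputs is consistent and neutral.*

The proof is in Appendix B.

### 4.2. Optimality of the Number of Outputs

The following is our main result. Its lower bounds assume neither smoothness nor the existence of minimizers.

**Theorem 4.2 (Output cost of the deferral principle).** *Let a consistent surrogate with $d$ outputs be neutral at every concordant law with balanced support. Then*
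$$d-\dim V(\mathcal Z)\ \ge\ 1+KJ+\binom J2.$$
*If the surrogate is convex, then*
$$d-\dim V(\mathcal Z)\ \ge\ K-1+KJ+\binom J2.$$
*Both bounds are attained by consistent neutral surrogates, for every $K\ge2$ and $J\ge1$.*

With one expert, a loss on $K+1$ scores that is invariant under a common shift has $d-\dim V(\mathcal Z)\le K$. No such loss, convex or not, can be both consistent and neutral. This covers the DCE loss, the asymmetric softmax of Cao et al. (2023), and every other loss built from softmaxes over subsets of the $K+1$ scores. A convex loss needs $2K-1$ outputs, as many as it would take to model the joint law of $(Y,\mathbb I_{M=Y})$ outright.

The proof is in Appendix C, and we outline it here. The codimension $\rho(T)$ of $V(T)$ counts the outputs on which the outcomes of $T$ act. Like any rank function of subspaces, it obeys the Shannon inequalities for entropy (Hammer et al., 2000). Neutrality forces two opposing decisive outcomes to compete for a direction that the concordant outcomes ignore, since otherwise both could be fitted at once. In terms of $\rho$, a certain conditional mutual information is at least $1$.

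We choose one concordant law for each pair in $\Pi$ so that these $|\Pi|$ inequalities add up through the chain rule. We then show that, after the directions counted so far are minimized out, what remains must still solve $K$-class classification.

### 4.3. Neutrality for Two Actions at a Time

The term $\binom J2$ comes from laws under which many experts coincide. The cost remains superlinear in $J$ even if the principle is required only for two-way choices.

**Theorem 4.3.** *Let $J$ be a power of two. A consistent convex surrogate that is neutral at every concordant law with $|S(P)|=2$ has at least $2K-1+\frac12J\log_2J$ outputs.*

The proof is in Appendix D. We do not know whether this bound is tight for $J\ge2$.

## 5. A Threshold for Excess Risk Bounds

In this section, we give a consequence whose statement does not involve neutrality.

A law has *dependent margin* $\gamma\in(0,1)$ if some action $a^*$ satisfies
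$$\pi_{a^*}-\pi_a\ge\gamma D_{aa^*}\qquad\text{for all } a.$$
Equivalently, when exactly one of $a^*$ and $a$ is right, it is $a^*$ with probability at least $(1+\gamma)/2$. This is a pointwise Bernstein condition (Bartlett & Mendelson, 2006). It is weaker than the absolute margin condition $\pi_{a^*}-\pi_a\ge\gamma$ for $a\ne a^*$. For example, it allows an expert who rarely departs from the model but is usually right when doing so.

A distribution has dependent margin $\gamma$ if almost all its conditional laws $P_x$ do. For a scoring function $g$, let $\mathcal E_{01}(g)$ be the excess 0-1-deferral risk of $\varphi\circ g$, and let $\mathcal E_L(g)=\mathbb E_x[C_{P_x}(g(x))-C_{P_x}^*]$.

**Theorem 5.1.** *Fix $\gamma\in(0,1)$.*

*(a) The surrogate $L_{\rm pair}$ satisfies $\mathcal E_{01}(g)\le\frac6\gamma\,\mathcal E_L(g)$ for every $g$ and every distribution with dependent margin $\gamma$.*

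*(b) Consider any consistent regular surrogate with fewer than $d^*$ outputs. For all large $n$ there are a distribution with dependent margin $\gamma$ and a scoring function $g_n$ such that*
$$\mathcal E_{01}(g_n)\ge\frac1{n+1},\qquad\mathcal E_L(g_n)=o(1/n).$$
*Under quadratic growth, $\mathcal E_L(g_n)=O(1/n^2)$.*

The proof is in Appendix E. A consistent regular surrogate with a linear bound under the dependent margin therefore exists exactly when $d\ge d^*$. With even one output fewer, a loss with quadratic growth cannot beat the square root. Under the absolute margin there is no such cost, because a pointwise square-root bound then implies a linear one.

Neither condition in Definition 3.4 can be dropped from part (b). On the hyperplane $\sum_as_a=1$, consider $L(s,z)=\sum_a(1-r_a(z))|s_a|$ with the largest-score link, a variant of the loss of Lee et al. (2004). Its minimum risk is $1-\max_b\pi_b$, and its excess risk is at least $\sum_a(\max_b\pi_b-\pi_a)|s_a|$. So it has a linear bound with $K+J-1$ outputs, and it satisfies condition 2.

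Replacing $|s_a|$ by $\sqrt{s_a^2+e^{-2t}}$, with one more output $t$, increases the loss and preserves the infimum. This gives an analytic convex loss with the same linear bound, which satisfies condition 1.

## 6. Conclusion

The deferral principle asks that examples on which the competing actions agree have no say in the choice between them. We formalized this requirement and found the exact number of outputs it needs. A convex loss needs one output for every comparison involving an expert, in addition to those of a classifier. For regular losses, the same number is the threshold for linear excess risk bounds under the dependent margin.

Our bounds concern training with a single surrogate. They do not apply to procedures that first freeze a classifier and then train a rejector (Narasimhan et al., 2022). The exact cost of neutrality for two-way choices remains open when there are several experts.

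## References

Bartlett, P. L. and Mendelson, S. Empirical minimization. *Probability Theory and Related Fields*, 135, 2006.

Beygelzimer, A., Dani, V., Hayes, T., Langford, J., and Zadrozny, B. Error limiting reductions between classification tasks. In *ICML*, 2005.

Cao, Y., Mozannar, H., Feng, L., Wei, H., and An, B. In defense of softmax parametrization for calibrated and consistent learning to defer. In *NeurIPS*, 2023.

Cao, Y., Bao, H., Feng, L., and An, B. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. In *NeurIPS*, 2025.

Finocchiaro, J., Frongillo, R., and Waggoner, B. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

Friedman, J. H. Another approach to polychotomous classification. Technical report, Stanford University, 1996.

Frongillo, R. and Waggoner, B. Surrogate regret bounds for polyhedral losses. In *NeurIPS*, 2021.

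Hammer, D., Romashchenko, A., Shen, A., and Vereshchagin, N. Inequalities for Shannon entropy and Kolmogorov complexity. *Journal of Computer and System Sciences*, 60, 2000.

Landau, H. G. On dominance relations and the structure of animal societies: III. *Bulletin of Mathematical Biophysics*, 15, 1953.

Lee, Y., Lin, Y., and Wahba, G. Multicategory support vector machines. *Journal of the American Statistical Association*, 99, 2004.

Lin, H.-T. Reduction from cost-sensitive multiclass classification to one-versus-one binary classification. In *ACML*, 2014.

Madras, D., Pitassi, T., and Zemel, R. Predict responsibly: Improving fairness and accuracy by learning to defer. In *NeurIPS*, 2018.

Mao, A., Mohri, M., and Zhong, Y. Mastering multiple-expert routing: Realizable H-consistency and strong guarantees for learning to defer. In *ICML*, 2025.

McNemar, Q. Note on the sampling error of the difference between correlated proportions or percentages. *Psychometrika*, 12, 1947.

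Mohri, M. and Zhong, Y. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

Montreuil, Y., Carlier, A., Ng, L. X., and Ooi, W. T. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026.

Mozannar, H. and Sontag, D. Consistent estimators for learning to defer to an expert. In *ICML*, 2020.

Narasimhan, H., Jitkrittum, W., Menon, A. K., Rawat, A. S., and Kumar, S. Post-hoc estimators for learning to defer to an expert. In *NeurIPS*, 2022.

Pătraşcu, M. and Demaine, E. D. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 35, 2006.

Ramaswamy, H. G. and Agarwal, S. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

Rockafellar, R. T. Ordinary convex programs without a duality gap. *Journal of Optimization Theory and Applications*, 7, 1971.

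Verma, R. and Nalisnick, E. Calibrated learning to defer with one-vs-all classifiers. In *ICML*, 2022.

Verma, R., Barrejón, D., and Nalisnick, E. Learning to defer to multiple experts: Consistent surrogate losses, confidence calibration, and conformal ensembles. In *AISTATS*, 2023.

Wei, Z., Cao, Y., and Feng, L. Exploiting human-AI dependence for learning to defer. In *ICML*, 2024.

## A. Proofs of Propositions 3.2 and 3.5

**Lemma A.1.** *Let $\Phi$ and $H$ be finite convex functions on a Euclidean space $W$, with $\Phi\ge0$ vanishing exactly at $0$. Then $\Phi(w_i)\to0$ implies $w_i\to0$, and*
$$\beta_n:=H(0)-\inf_w\big[n\Phi(w)+H(w)\big]\longrightarrow0.$$
*If $\Phi(w)\ge c\|w\|^2$ near $0$ for some $c>0$, then $\beta_n=O(1/n)$.*

*Proof.* We may assume $W\ne\{0\}$. For $r>0$, put $\mu(r)=\min_{\|w\|=r}\Phi(w)>0$. Convexity gives $\Phi(w)\ge\mu(r)\|w\|/r$ for $\|w\|\ge r$, which proves the first claim.

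Let $G$ be the norm of a subgradient of $H$ at $0$. Then
$$0\le\beta_n\le\sup_w\big[G\|w\|-n\Phi(w)\big].$$
Once $n\ge Gr/\mu(r)$, the bracket is nonpositive outside the ball of radius $r$. Hence $\beta_n\le Gr$, and $r$ is arbitrary. If $\Phi\ge c\|\cdot\|^2$ on that ball, then $\beta_n\le G^2/(4cn)$. ∎

**Proof of Proposition 3.2.** For $K=2$, the DCE loss is
$$-s_y+\mathbb I_{y\ne m}\log(e^{s_1}+e^{s_2}+e^{s_\perp})+\mathbb I_{y=m}\Big[\log(e^{s_1}+e^{s_2})+\log\big(1+e^{\min(s_1,s_2)-s_\perp}\big)\Big],$$
and its link defers exactly when $s_\perp>\max(s_1,s_2)$. Let $\tilde L$ be the convex loss obtained by replacing $\min(s_1,s_2)$ with $s_2$. The two losses agree when $s_1\ge s_2$. Put $G_n=nC_P+L(\cdot,z)$, and define $\tilde G_n$ in the same way from $\tilde L$.

For $n\ge11$, label $1$ has at least as much weight in $G_n$ as label $2$. All terms other than $-s_y$ are symmetric in $s_1$ and $s_2$. Therefore
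$$\inf G_n=\inf_{s_1\ge s_2}G_n\ge\inf\tilde G_n.$$
By shift invariance we may set $s_2=0$. Then
$$11\,\tilde C_P(s)=6\log(1+e^{-s_1})+6\log(1+e^{-s_\perp})+5\log(1+e^{s_1}+e^{s_\perp}).$$
This function has a positive definite Hessian, and its gradient vanishes at the point $s^0$ with $s_1=s_\perp=\log2$. The link does not defer at $s^0$. Hence $\Gamma_n\le\tilde G_n(s^0)-\inf\tilde G_n$, which is $O(1/n)$ by Lemma A.1. ∎

**Proof of Proposition 3.5(a).** Let $z$ be decisive for $a$, and suppose that $\Gamma_n\to0$ along a subsequence. Along it, choose $s_n$ with $\varphi(s_n)\ne a$ that minimizes $nC_P+L(\cdot,z)$ up to $o(1)$.

Moving along $V_P$ does not change $C_P$, so $L(s_n,z)\le\inf_{v\in V_P}L(s_n+v,z)+o(1)$. Since $L\ge0$, every fixed $s$ satisfies
$$C_P(s_n)\le C_P(s)+\frac{L(s,z)+o(1)}n.$$
Thus $C_P(s_n)\to C_P^*$. Neutrality now gives $\varphi(s_n)=a$ for large $n$, a contradiction. ∎

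**Proof of Proposition 3.5(b).** Let $s^0$ minimize $C_P$. We first show that the set of minimizers is exactly $s^0+V_P$.

Suppose that $s^0+v$ is another minimizer, and let $z'\in\operatorname{supp}P$. The risk is constant between the two minimizers, so the convex function $L(\cdot,z')$ is affine there. By regularity it is affine on the whole line. Being nonnegative, it is constant on that line. For any $s$ and $t$, it follows that
$$L(s+tv,z')\le\tfrac12L(2s-s^0,z')+\tfrac12L(s^0+2tv,z')=\tfrac12L(2s-s^0,z')+\tfrac12L(s^0,z').$$
A convex function of $t\in\mathbb R$ that is bounded above is constant. Hence $v\in V_P$.

Now let neutrality fail for an outcome $z$ that is decisive for $a$. On $W=V_P^\perp$, define
$$\Phi(w)=C_P(s^0+w)-C_P^*,\qquad H(w)=\inf_{v\in V_P}L(s^0+w+v,z).$$
These functions satisfy the hypotheses of Lemma A.1. The failure of neutrality gives points $s_i$ with $\varphi(s_i)\ne a$ such that
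$$\Phi(w_i)\to0,\qquad L(s_i,z)-H(w_i)\to0,$$
where $w_i$ is the projection of $s_i-s^0$ onto $W$. By the lemma $w_i\to0$, and by continuity of $H$ we get $L(s_i,z)\to H(0)$.

For each $n$, the first infimum in $\Gamma_n$ is therefore at most $nC_P^*+H(0)$. The second equals $nC_P^*+\inf_w[n\Phi(w)+H(w)]$. So $\Gamma_n\le\beta_n$, and Lemma A.1 gives both claims. ∎

## B. Proof of Proposition 4.1

Fix a law $P$ and a score $s$, and put $\mathcal R=C_P(s)-C_P^*$. Let $\eta$ be the label distribution, $\sigma$ the logistic function, and $\mathrm{kl}$ the binary relative entropy. The terms of the loss use disjoint outputs, so
$$\mathcal R=\mathrm{KL}\big(\eta\,\|\,\mathrm{softmax}(w)\big)+\sum_{\{a,b\}\in\Pi:\,D_{ab}>0}D_{ab}\,\mathrm{kl}\Big(\frac{P_{a>b}}{D_{ab}}\,\Big\|\,\sigma(u_{ab})\Big).$$
For two classes $a,b$, the chain rule for relative entropy shows that the first term is at least $D_{ab}\,\mathrm{kl}(P_{a>b}/D_{ab}\,\|\,\sigma(u_{ab}))$. Thus this expression is at most $\mathcal R$ for every pair of actions with $D_{ab}>0$.

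If $a$ beats $b$, then $\sigma(u_{ab})\ge\frac12$. By (1), $P_{a>b}/D_{ab}=\frac12-\frac{\pi_b-\pi_a}{2D_{ab}}$. Pinsker's inequality gives
$$a\text{ beats }b\quad\Longrightarrow\quad(\pi_b-\pi_a)_+^2\le2D_{ab}\mathcal R.\tag{2}$$
This also holds when $D_{ab}=0$, since then $\pi_a=\pi_b$.

**Consistency.** Let $a=\varphi(s)$, and let $a^*\ne a$ be optimal. Either $a$ beats $a^*$, or $a$ beats some $b$ that beats $a^*$. Otherwise $a^*$ would have more wins than $a$ (Landau, 1953). By (2), $\pi_{a^*}-\pi_a\le2\sqrt{2\mathcal R}$, which implies consistency.

**Neutrality.** Let $P$ be concordant, let $z$ be decisive for $a$, and let $s$ satisfy the two conditions of Definition 3.3. If $\delta$ is small, (2) shows that no action outside $S(P)$ beats $a$.

Now let $b\in S(P)\setminus\{a\}$. Since $S(P)$ contains at most one class, $\{a,b\}\in\Pi$. By concordance, the coordinate direction of $u_{ab}$ lies in $V_P$. If $u_{ab}\le0$, then sending $u_{ab}\to\infty$ lowers $L(s,z)$ by at least $\log2$ in the limit. This is impossible when $\delta<\log2$. So $a$ beats every other action, and $\varphi(s)=a$.

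**Regularity.** The loss is analytic and convex. If $P$ has balanced support, all labels have positive probability. Moreover, for each pair in $\Pi$, the numbers $P_{a>b}$ and $P_{b>a}$ are both zero or both positive. Each term of $C_P$ is then either identically zero or has a minimizer with positive definite Hessian in its own outputs. This gives attainment and quadratic growth.

**The nonconvex variant.** Replace $w$ by one real output $t$, and let $q(t)$ be the nearest element of $[K]$, with ties broken by a fixed order. Replace the softmax term by $\mathbb I_{q(t)\ne y}$, and hold the vote among $q(t)$ and the experts.

If $\mathcal R$ is small enough, $q(t)$ is a most probable class. The vote then includes an optimal action, and it includes all of $S(P)$ when $P$ is concordant. Inequality (2) still holds for every pair in the vote, so the arguments for consistency and neutrality apply unchanged. ∎

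## C. Proof of Theorem 4.2

Attainment is Proposition 4.1. We prove the lower bounds.

### C.1. A Rank Function

For sets $A,B,T\subseteq\mathcal Z$, define
$$\rho(T)=d-\dim V(T),\qquad\rho(A\mid T)=\rho(A\cup T)-\rho(T)\ge0,$$
$$I(A;B\mid T)=\rho(A\mid T)-\rho(A\mid T\cup B).$$
Since $V(T\cup T')=V(T)\cap V(T')$, the dimension formula for a sum of subspaces gives
$$I(A;B\mid T)=\dim V(T)-\dim\big(V(T\cup A)+V(T\cup B)\big)\ge0.\tag{3}$$
In particular, $\rho(A\mid T)$ does not increase when $T$ grows. For sets $B_1,B_2,\dots$, write $B_{<i}=\bigcup_{l<i}B_l$. Telescoping gives
$$\rho(A\mid T)\ge\sum_iI(A;B_i\mid T\cup B_{<i}).\tag{4}$$

A *cell* of $T$ is an equivalence class of actions under the relation "$r_a=r_b$ on all of $T$". Fix any $\gamma\in(0,1)$. Its value matters only in Appendix E.

**Lemma C.1.** *Let $T$ be balanced and let $S$ be a cell of $T$ with $|S|\ge2$. There is a concordant law $P_{T,S}$ with support $T$ and optimal set $S$ such that $\pi_a-\pi_b>\gamma D_{ab}$ for all $a\in S$ and $b\notin S$.*

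*Proof.* Distinct classes lie in distinct cells, so $S\ne\mathcal A$. Each $b\notin S$ differs from $S$ on some outcome of $T$, and by balance it does so in both directions.

Spread mass $1-\varepsilon$ uniformly over the outcomes of $T$ on which $S$ is right, and mass $\varepsilon$ uniformly over the rest. For $a\in S$ and $b\notin S$, we have $P_{a>b}\ge(1-\varepsilon)/|T|$ and $P_{b>a}\le\varepsilon$. By (1), any small enough $\varepsilon>0$ works. ∎

The next lemma is the only place where neutrality is used.

**Lemma C.2.** *In the setting of Lemma C.1, let the surrogate be neutral at $P=P_{T,S}$. Suppose that $z\in A$ and $z'\in B$ are decisive for two different members of $S$. Then $I(A;B\mid T)\ge1$.*

*Proof.* Put $V=V(T)$, $V_A=V(T\cup A)$ and $V_B=V(T\cup B)$. If the claim fails, then $V=V_A+V_B$ by (3). Take $\delta$ as in Definition 3.3, valid for both $z$ and $z'$, and choose $s^0$ with $C_P(s^0)\le C_P^*+\delta$.

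The function $L(\cdot,z)$ is constant along $V_A$. So its infimum over $s^0+V$ is reached within $\delta$ at some point $s^0+v$ with $v\in V_B$. In the same way, the infimum of $L(\cdot,z')$ over $s^0+V$ is reached within $\delta$ at some $s^0+v'$ with $v'\in V_A$.

Let $s=s^0+v+v'$. Then $s+V=s^0+V$, and
$$C_P(s)=C_P(s^0),\qquad L(s,z)=L(s^0+v,z),\qquad L(s,z')=L(s^0+v',z').$$
Hence $s$ satisfies the conditions of Definition 3.3 for both outcomes. So $\varphi(s)$ equals two different actions, a contradiction. ∎

For $y\in[K]$ and $B\subseteq[J]$, fix an outcome with label $y$ on which exactly the experts in $B$ are right, and denote it by $(y,B)$. It exists because $K\ge2$. Put
$$o_k=(k,\emptyset),\qquad O=\{o_1,\dots,o_K\},\qquad O_{-k}=O\setminus\{o_k\}.$$

### C.2. Comparisons Between Experts

We show that
$$\rho(\mathcal Z)\ge\rho(O)+\binom J2.\tag{5}$$
Let $T_0=O\cup\{(k,[J]):k\in[K]\}$. For $B\subseteq[J]$, let $E(B)=\{(1,B),(1,[J]\setminus B)\}$.

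Any union of $T_0$ with sets of the form $E(B)$ is balanced. Indeed, $T_0$ orders each class in both ways against every other action, and it does not distinguish between experts. Each $E(B)$ orders two experts either in both ways or not at all.

Write $E_l=E(\{l\})$. For $i<j$, let
$$T_{ij}=T_0\cup\bigcup_{l<j,\ l\ne i}E_l.$$
Then $\{\perp_i\}\cup\{\perp_j,\dots,\perp_J\}$ is a cell of $T_{ij}$. The outcomes $(1,\{i\})\in E_i$ and $(1,\{j\})\in E_j$ are decisive for $\perp_i$ and $\perp_j$. By Lemma C.2, $I(E_i;E_j\mid T_{ij})\ge1$. Telescoping and (4) now give
$$\rho(\mathcal Z)-\rho(T_0)\ge\sum_i\rho(E_i\mid T_0\cup E_{<i})\ge\sum_i\sum_{j>i}I(E_i;E_j\mid T_{ij})\ge\binom J2.$$
Since $\rho(T_0)\ge\rho(O)$, this proves (5).

### C.3. Comparisons Between a Class and an Expert

We show that, for every class $k$,
$$\rho(\{o_k\}\mid O_{-k})\ge J.\tag{6}$$
Fix a class $k'\ne k$. Define
$$F_j=\{(k',\{j\}),\ (k,[J]\setminus\{j\})\},\qquad T^k_j=O_{-k}\cup\{(k,[J])\}\cup F_{<j}.$$
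The actions in $S=\{k,\perp_j,\dots,\perp_J\}$ agree on $T^k_j$. Every pair of actions not contained in $S$ is ordered in both ways:

- A class $y\ne k$ is the only right action on $o_y$. It is wrong on $(k,[J])$, where class $k$ and all experts are right.
- For $l<j$, the two outcomes of $F_l$ order $\perp_l$ in both ways against class $k$ and against each other expert.

So $T^k_j$ is balanced and $S$ is one of its cells. The outcomes $o_k$ and $(k',\{j\})\in F_j$ are decisive for $k$ and $\perp_j$. By Lemma C.2, $I(\{o_k\};F_j\mid T^k_j)\ge1$. By (4),
$$\rho(\{o_k\}\mid O_{-k})\ge\rho(\{o_k\}\mid T^k_1)\ge\sum_{j=1}^JI(\{o_k\};F_j\mid T^k_j)\ge J.$$

### C.4. The Remaining Outputs Must Classify

Let $U_k=V(O_{-k})$, $U=\sum_kU_k$ and $\kappa=d-\dim U$. Each $U_k$ contains $V(O)$, and $L(\cdot,o_k)$ is constant along $U_l$ for every $l\ne k$.

The quotients $U_k/V(O)$ are linearly independent. To see this, suppose that $\sum_lu_l\in V(O)$ with $u_l\in U_l$. Then
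$$u_k\in V(O)+\sum_{l\ne k}U_l\subseteq V(\{o_k\}),$$
and together with $u_k\in V(O_{-k})$ this gives $u_k\in V(O)$. Counting dimensions, we obtain
$$\rho(O)=\kappa+\sum_k\rho(\{o_k\}\mid O_{-k}).\tag{7}$$
By (5), (6) and (7), $\rho(\mathcal Z)\ge\kappa+KJ+\binom J2$. It remains to show that consistency forces $\kappa\ge1$, and $\kappa\ge K-1$ in the convex case.

For $t\in U^\perp\cong\mathbb R^\kappa$, define
$$\ell_k(t)=\inf_{u\in U}L(t+u,o_k)=\inf_{u\in U_k}L(t+u,o_k).$$
These $K$ infima can be approached at a single point: choose a nearly optimal $u_k\in U_k$ for each $k$ and take $t+\sum_ku_k$. Hence $C_\eta^*=\inf_t\sum_k\eta_k\ell_k(t)$ for every law $\eta$ on $O$. Under such a law the experts are always wrong, so the optimal actions are the most probable classes.

**Claim.** *If one sequence $(t_n)$ is minimizing for both $\sum_k\eta_k\ell_k$ and $\sum_k\eta'_k\ell_k$, then $\eta$ and $\eta'$ have a most probable class in common.*

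Indeed, choose $s_n\in t_n+U$ with $L(s_n,o_k)\le\ell_k(t_n)+1/n$ for all $k$. This sequence is minimizing for both $C_\eta$ and $C_{\eta'}$. By consistency, $\varphi(s_n)$ is optimal for both laws when $n$ is large.

If $\kappa=0$, the constant sequence is minimizing for every $\eta$, which contradicts the claim. This proves the first bound.

Now let $L$ be convex, so that the $\ell_k$ are finite, nonnegative and convex. Suppose that $\kappa\le K-2$. We adapt the argument of Ramaswamy & Agarwal (2016) for classification.

Let $t_n$ minimize $\sum_k\ell_k(t)+\|t\|^2/n$. There are subgradients $g_{k,n}\in\partial\ell_k(t_n)$ with $\sum_kg_{k,n}+2t_n/n=0$. Since $\kappa+1<K$, there is $c_n\in\mathbb R^K$ with
$$\sum_kc_{k,n}=0,\qquad\sum_kc_{k,n}g_{k,n}=0,\qquad\|c_n\|_\infty=\tfrac12.$$
For either sign, $t_n$ therefore also minimizes $\sum_k(1\pm c_{k,n})\ell_k(t)+\|t\|^2/n$.

Pass to a subsequence along which $c_n\to c$. The values $\ell_k(t_n)$ are bounded by $\sum_l\ell_l(0)$. So for every $t$,
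$$\limsup_n\sum_k(1\pm c_k)\ell_k(t_n)\le\sum_k(1\pm c_k)\ell_k(t).$$
Thus $(t_n)$ is minimizing for both laws $\eta^\pm_k=(1\pm c_k)/K$. Their sets of most probable classes are $\arg\max_kc_k$ and $\arg\min_kc_k$. These sets are disjoint, because $c$ is nonzero and sums to zero. This contradicts the claim, so $\kappa\ge K-1$. ∎

## D. Proof of Theorem 4.3

We keep the notation of Appendix C. In Section C.3, the cell for $j=J$ has two elements, so $\rho(\{o_k\}\mid O_{-k})\ge1$ for every $k$. Identity (7) and the bound $\kappa\ge K-1$ do not use neutrality. Hence $\rho(T_0)\ge\rho(O)\ge2K-1$.

It remains to show that $\rho(\mathcal Z)-\rho(T_0)\ge\frac12J\log_2J$. We use a bit-reversal count of the kind familiar from data-structure lower bounds (Pătraşcu & Demaine, 2006).

Write $J=2^h$ and index the experts by $\{0,1\}^h$. For binary strings $\alpha$ and $\beta$ of length less than $h$, let
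$$R_\alpha=E(\{x:x\text{ begins with }\alpha0\}),\qquad R'_\beta=E(\{x:x\text{ ends with }0\beta\}).$$
Order each family by the length of the string, breaking ties arbitrarily, and put $T_{\alpha\beta}=T_0\cup R_{<\alpha}\cup R'_{<\beta}$. This set is balanced by Section C.2. Telescoping and (4) give
$$\rho(\mathcal Z)-\rho(T_0)\ge\sum_{\alpha,\beta}I(R_\alpha;R'_\beta\mid T_{\alpha\beta}),$$
and every term is nonnegative.

Suppose that $|\alpha|+|\beta|=h-1$. We claim that $S=\{\alpha0\beta,\alpha1\beta\}$ is a cell of $T_{\alpha\beta}$. An earlier prefix set either depends only on the first $|\alpha|$ bits or contains neither member of $S$. The corresponding statement holds for earlier suffix sets. So the two members of $S$ agree on $T_{\alpha\beta}$.

Any other expert $x$ fails to begin with $\alpha$ or fails to end with $\beta$. In the first case, let $\alpha'$ be the longest common prefix of $x$ and $\alpha$. Then $R_{\alpha'}$ precedes $R_\alpha$ and separates $x$ from $S$. The second case is symmetric. This proves the claim.

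Finally, $R_\alpha$ contains an outcome decisive for $\alpha0\beta$, and $R'_\beta$ contains one decisive for $\alpha1\beta$. By Lemma C.2, the corresponding term is at least $1$. There are $h2^{h-1}=\frac12J\log_2J$ such pairs $(\alpha,\beta)$. ∎

## E. Proof of Theorem 5.1

**Part (a).** It suffices to prove the bound at one input and then integrate. Let $a^*$ witness the margin, put $\Delta_b=\pi_{a^*}-\pi_b$, and let $a=\varphi(s)$. We may assume $\Delta_a>0$. We use $\mathcal R$ as in Appendix B.

If an action $b$ beats $a^*$, then (2) and $D_{ba^*}\le\Delta_b/\gamma$ give $\Delta_b\le2\mathcal R/\gamma$. This settles the case in which $a$ beats $a^*$. Otherwise, $a$ beats some $b$ that beats $a^*$, and there are two cases.

If $\Delta_b\ge\Delta_a/3$, then $\Delta_a\le3\Delta_b\le6\mathcal R/\gamma$.

If $\Delta_b<\Delta_a/3$, then $D_{ab}\le D_{aa^*}+D_{ba^*}\le4\Delta_a/(3\gamma)$. Applying (2) to $a$ and $b$ gives
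$$\frac49\Delta_a^2\le\frac{8\Delta_a}{3\gamma}\,\mathcal R,$$
so again $\Delta_a\le6\mathcal R/\gamma$.

**Part (b).** Apply Lemma C.1 with the given $\gamma$. Appendix C uses neutrality only at the laws $P_{T,S}$. Since $d<d^*$, the surrogate must fail to be neutral at one of them, say $P$. By Proposition 3.5(b), there is an outcome $z$, decisive for some $a\in S$, with $\Gamma_n(P,z)\to0$.

Consider the law
$$P_n=\frac{nP+\delta_z}{n+1},$$
where $\delta_z$ is the point mass at $z$. For $b\in S\setminus\{a\}$, it satisfies $\pi_a-\pi_b=D_{ab}=1/(n+1)$. For $b\notin S$ and large $n$, the strict inequality of Lemma C.1 persists, and $\pi_a-\pi_b$ stays bounded away from zero. So for large $n$, the law $P_n$ has dependent margin $\gamma$, and every action other than $a$ has excess 0-1-deferral risk at least $1/(n+1)$.

By the definition of $\Gamma_n$, there is $s_n$ with $\varphi(s_n)\ne a$ and
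$$C_{P_n}(s_n)-C_{P_n}^*\le\frac{\Gamma_n+1/n}{n+1}.$$
The right-hand side is $o(1/n)$, and it is $O(1/n^2)$ under quadratic growth. Taking a distribution whose conditional law is $P_n$ at every input, and $g_n\equiv s_n$, completes the proof. ∎
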